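\documentclass[reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\set}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\nnn}{{n\in\mathbb{N}}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A proof of the Bauschke--Chen--Wang dichotomy\\
without subsequences or variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Chen and Wang showed that a shrinking projection method in Hilbert
space either converges to the nearest point of its target set or, if that set
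is empty, diverges in norm. We prove this by intersecting the shrinking sets
with one fixed ball. The only tools are the parallelogram law and
completeness, and the hypotheses are slightly weaker than the original ones.
An example shows that completeness is indispensable.
\end{abstract}

\section{Introduction}

The setting of this note is the following:
\begin{equation}
\text{$X$ is a real Hilbert space, $C$ is a subset of $X$, and $x_0\in X$.}
\end{equation}
For $S\subseteq X$, let $d(x_0,S):=\inf_{s\in S}\|x_0-s\|$, which is $+\infty$
exactly when $S=\varnothing$. The notation $p=P_Sx_0$ means that $p$ is the
unique point of $S$ nearest to $x_0$. To compute $P_Cx_0$, Bauschke, Chen and
Wang \cite{BCW} cut the space down step by step, using the closed convex sets
\begin{equation}
H(x,y):=\set{z\in X}{\|y-z\|\leq\|x-z\|}
=\set{z\in X}{2\scal{z}{x-y}\leq\|x\|^2-\|y\|^2}.
\end{equation}

\begin{algorithm}
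\label{a:main}
Start from $C_0:=X$. At step $n=0,1,2,\ldots$, choose any $y_n\in X$ and update
\begin{equation}
C_{n+1}:=C_n\cap H(x_n,y_n),\qquad x_{n+1}:=P_{C_{n+1}}x_0.
\end{equation}
The iteration stops if $C_{n+1}=\varnothing$.
\end{algorithm}

We use the completeness of $X$ in the form of \emph{Cantor's intersection
theorem}: nonempty closed sets $K_0\supseteq K_1\supseteq\cdots$ with
$\diam K_n\to0$ have exactly one common point. (Any selection $z_n\in K_n$ is
a Cauchy sequence, and its limit is that point.)

The next statement contains the main result of \cite{BCW}, Theorem~1.3 there.
That theorem assumes in addition that $C$ is closed and convex and that
\eqref{e:closed} holds along every subsequence.

\begin{theorem}[dichotomy]
\label{t:main}
Let Algorithm~\ref{a:main} produce an infinite sequence $(x_n)_\nnn$. Assume
that $C\subseteq C_n$ for all $n$ and that, for every $p\in X$,
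\begin{equation}
\label{e:closed}
\left.
\begin{array}{c}
x_n\to p\\
x_n-y_n\to0
\end{array}
\right\}
\;\;\Rightarrow\;\; p\in C.
\end{equation}
Then precisely one of two alternatives occurs:
\begin{enumerate}
\item $C\neq\varnothing$, $P_Cx_0$ exists, and $x_n\to P_Cx_0$.
\item $C=\varnothing$ and $\|x_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C\subseteq C_{n+1}\subseteq C_n$, the numbers
$\delta_n:=\|x_0-x_n\|=d(x_0,C_n)$ increase to a limit $\beta\leq d(x_0,C)$.
If $\beta=+\infty$, we have (ii).

Otherwise, let $B$ be the closed ball of radius $\beta$ about $x_0$. The sets
$B\cap C_n$ are closed and nested, and $x_n\in B\cap C_n$. If
$u,v\in B\cap C_n$, then $(u+v)/2\in C_n$, so the parallelogram law gives
\begin{equation}
\label{e:small}
\|u-v\|^2
=2\|u-x_0\|^2+2\|v-x_0\|^2-4\big\|\tfrac{u+v}{2}-x_0\big\|^2
\leq4(\beta^2-\delta_n^2).
\end{equation}
Thus $\diam(B\cap C_n)\to0$, and Cantor's theorem yields
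$\bigcap_n(B\cap C_n)=\{p\}$ for some $p$. As
$p\in C_{n+1}\subseteq H(x_n,y_n)$,
\begin{equation}
\label{e:both}
\|y_n-p\|\leq\|x_n-p\|\leq\diam(B\cap C_n)\to0.
\end{equation}
Hence $p\in C$ by \eqref{e:closed}. Because $C$ lies in every $C_n$, the ball
$B$ meets $C$ in $p$ alone. So $p=P_Cx_0$, and we have (i).
\end{proof}

\begin{remark}
We compare this argument with earlier ones and record where its parts come from.
\begin{enumerate}
\item
Algorithm~\ref{a:main} is an abstract form of the shrinking projection method
of Takahashi, Takeuchi and Kubota \cite{TTK}. The proof in \cite{BCW} rests on
a lemma about bounded subsequences. There, the variational inequality for
$P_{C_n}$ gives a Cauchy estimate, and a second estimate, through the next
term of the subsequence, controls $x_{k_n}-y_{k_n}$. The lemma is then applied
once for each alternative. The proof above dispenses with the lemma, the
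subsequences, the variational inequality and the comparison of successive
iterates. Alternative (ii) is settled before any estimate is made.

\item
The shortest other route known to us follows Kimura and Takahashi \cite{KT}.
If $D:=\bigcap_nC_n$ is nonempty, then $C_n\to D$ in the sense of Mosco, and a
theorem of Tsukada \cite{Tsukada} gives $x_n\to P_Dx_0$. One then tests the
inequality defining $H(x_n,y_n)$ at the limit. We borrow this last idea in
\eqref{e:both}; it also appears in the proof of \cite[Lemma~3.5]{BCW2}. On
that route, however, convergence is imported from a theorem that depends on
weak compactness and the Kadec--Klee property, and the case $D=\varnothing$
needs its own argument. Here the single line \eqref{e:small} and completeness
replace all of this.

\item
Estimate \eqref{e:small} is classical, and so is its combination with Cantor's
theorem. The same computation proves the existence of nearest points, and also
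that nested nonempty bounded closed convex sets intersect (see, e.g.,
\cite{Nguyen}). We claim no new tool, and since the proof in \cite{BCW} is
already short, the saving in length is modest. Our observation is that the
sets $B\cap C_n$ do all the work at once: they produce $p$, force both
$(x_n)_\nnn$ and $(y_n)_\nnn$ to converge to it, and identify it as the unique
nearest point of $C$.

\item
As no optimality condition for $x_n$ is used, the proof also covers inexact
projections. Suppose only that $x_n\in C_n$ and
$\|x_0-x_n\|\leq\delta_n+\varepsilon_n$, where $\delta_n:=d(x_0,C_n)$ and
$0\leq\varepsilon_n\to0$. Replace $B\cap C_n$ by $B_n\cap C_n$, where $B_n$ is
the closed ball about $x_0$ of radius
$\rho_n:=\beta+\sup_{k\geq n}\varepsilon_k$. The bound in \eqref{e:small}
becomes $4(\rho_n^2-\delta_n^2)\to0$, and $\bigcap_nB_n=B$, so the rest is
unchanged. Errors in the shrinking projection method were treated earlier by
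Kimura \cite{Kimura}.
\end{enumerate}
\end{remark}

\section{An application to quasi nonexpansive mappings}

Let $T\colon X\to X$, and let $\Fix T$ be its set of fixed points. One calls
$T$ \emph{quasi nonexpansive} if $\|Tx-c\|\leq\|x-c\|$ for all $x\in X$ and
$c\in\Fix T$, that is, if
\begin{equation}
\label{e:qne}
(\forall x\in X)\quad\Fix T\subseteq H(x,Tx).
\end{equation}
In the terminology of \cite{BCW}, $T$ is \emph{fixed-point closed} if
$z_n\to z$ and $z_n-Tz_n\to0$ together imply $z\in\Fix T$. We can now recover
\cite[Theorem~2.3]{BCW}, with no need to check first that $\Fix T$ is closed
and convex. (For Haugazeau's method, the same three alternatives appear in
\cite[Theorem~4.2]{BC}.)

\begin{theorem}[trichotomy]
\label{t:fix}
Run Algorithm~\ref{a:main} with $y_n:=Tx_n$, where $T$ is quasi nonexpansive
and fixed-point closed. Then precisely one of three alternatives occurs:
\begin{enumerate}
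\item $\Fix T\neq\varnothing$ and $x_n\to P_{\Fix T}x_0$.
\item $\Fix T=\varnothing$ and $\|x_n\|\to+\infty$.
\item $\Fix T=\varnothing$ and the iteration stops because some $C_{n+1}$ is
empty.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:qne}, every set $C_n$ that is constructed contains $C:=\Fix T$. If
one of them is empty, we have (iii). If none is, then each is a nonempty closed
convex set, so the iteration continues indefinitely. Fixed-point closedness
gives \eqref{e:closed}, and Theorem~\ref{t:main} gives (i) or (ii).
\end{proof}

\section{The role of completeness}

Apart from the parallelogram law, the proof of Theorem~\ref{t:main} uses only
completeness. This cannot be removed as well, because the dichotomy fails in
\emph{every} incomplete inner product space, even under the stronger
hypotheses of \cite{BCW}.

\begin{example}
Let $Y$ be an incomplete real inner product space, and let $q\notin Y$ be a
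point of its completion. Take a sequence in $Y$ that converges to $q$. Its
span is infinite-dimensional, so the Gram--Schmidt process gives an
orthonormal sequence $(e_n)_\nnn$ in $Y$ with $q=\sum_n\alpha_ne_n$. Since
$q\notin Y$, infinitely many $\alpha_n$ are nonzero. After deleting terms and
changing signs, we may assume that all $\alpha_n>0$.

Run Algorithm~\ref{a:main} in $Y$ with $x_0:=0$ and $y_n:=x_n+2\alpha_ne_n$, so
that $H(x_n,y_n)=\set{z\in Y}{\scal{z-x_n}{e_n}\geq\alpha_n}$. By induction,
\begin{equation}
C_n=\set{z\in Y}{(\forall k<n)\ \scal{z}{e_k}\geq\alpha_k}
\quad\text{and}\quad
x_n=\sum_{k<n}\alpha_ke_k;
\end{equation}
indeed, Bessel's inequality shows that this sum is the unique point of least
norm in $C_n$. Hence $x_n\to q$ in the completion. The sequence is therefore
bounded, and none of its subsequences converges in $Y$. For $C:=\varnothing$,
condition \eqref{e:closed} holds vacuously along every subsequence, yet
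neither alternative of Theorem~\ref{t:main} occurs.
\end{example}

\begin{thebibliography}{9}

\bibitem{BCW}
H.H. Bauschke, J. Chen, and X. Wang,
A projection method for approximating fixed points of quasi nonexpansive
mappings without the usual demiclosedness condition,
arXiv:1211.1639, 2012.

\bibitem{BCW2}
H.H. Bauschke, J. Chen, and X. Wang,
A Bregman projection method for approximating fixed points of quasi-Bregman
nonexpansive mappings,
arXiv:1309.6402, 2013.

\bibitem{BC}
H.H. Bauschke and P.L. Combettes,
A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert
spaces,
\emph{Mathematics of Operations Research} 26, 248--264, 2001.

\bibitem{Kimura}
Y. Kimura,
The shrinking projection method and nonlinear mappings in Banach spaces
(in Japanese),
\emph{RIMS K\^oky\^uroku} 1753, 40--46, 2011.

\bibitem{KT}
Y. Kimura and W. Takahashi,
On a hybrid method for a family of relatively nonexpansive mappings in a
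Banach space,
\emph{Journal of Mathematical Analysis and Applications} 357, 356--363, 2009.

\bibitem{Nguyen}
L. Nguyen,
\emph{B4.2 Functional Analysis II: Q1(a)(ii) -- 2017},
course slides, University of Oxford, 2020.

\bibitem{TTK}
W. Takahashi, Y. Takeuchi, and R. Kubota,
Strong convergence theorems by hybrid methods for families of nonexpansive
mappings in Hilbert spaces,
\emph{Journal of Mathematical Analysis and Applications} 341, 276--286, 2008.

\bibitem{Tsukada}
M. Tsukada,
Convergence of best approximations in a smooth Banach space,
\emph{Journal of Approximation Theory} 40, 301--309, 1984.

\end{thebibliography}

\end{document}
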